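# A Sharp Converse to the Stability of the Persistence Scale-Space Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence scale-space kernel of Reininghaus, Huber, Bauer and Kwitt is stable with respect to the 1-Wasserstein distance, but at a fixed scale it satisfies no reverse Lipschitz inequality. We ask how much is recovered by tuning the scale. On diagrams with at most $n$ points, we show that the normalized kernel distance at the best scale is bi-Lipschitz equivalent to the 1-Wasserstein distance, with distortion of order exactly $\sqrt n$. More generally, it bounds the $p$-Wasserstein distance up to a factor of order $n^{1/(2p)}$ for $p<2$, $(n\log n)^{1/4}$ for $p=2$, and $n^{1/4}$ for $p>2$, including the bottleneck distance. All of these orders are optimal.

## 1. Introduction

A kernel on persistence diagrams should keep similar diagrams close and dissimilar diagrams apart. For the persistence scale-space kernel $k_\sigma$, Reininghaus et al. [15] prove the first property: the induced distance satisfies

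$$\sigma\, d_{k_\sigma}(F,G)\le C\,d_{W,1}(F,G)\qquad\text{for all }\sigma>0. \tag{1}$$

They also show that the feature map is injective. Quantitatively, however, a fixed scale separates diagrams poorly. Two $n$-point diagrams at Wasserstein distance $\varepsilon$ can have kernel distance $O(\varepsilon^{2n})$ (see Sec. 5.1).

Yet $k_\sigma$ is a *multi-scale* kernel. The experiments in [15] select $\sigma$ by cross-validation or report the best result over a range of scales. This suggests a question about the whole family: *if two diagrams are far apart, must some scale notice, and how strongly?* Inequality (1) tells us how to compare different scales, namely through $\sigma\,d_{k_\sigma}$.

**Contribution.** We answer this question up to constant factors, for every Wasserstein distance (Theorem 2). In particular, for diagrams with at most $n$ points,

$$d_{W,1}\le C\sqrt n\,\sup_{\sigma>0}\sigma\, d_{k_\sigma},\qquad d_B\le C\,n^{1/4}\sup_{\sigma>0}\sigma\, d_{k_\sigma},$$

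and neither factor can be improved. We make no assumption on the location, persistence or separation of the points. The second bound comes from an inequality that does not involve the number of points at all,

$$d_B^2\le C\,d_{W,1}\cdot\sup_{\sigma>0}\sigma\, d_{k_\sigma}.$$

## 2. Related work

Earlier reverse inequalities fall into two groups, concerning persistence diagrams and general measures respectively.

In the first group, Carrière, Cuturi and Oudot [5] show that the distance underlying the sliced Wasserstein kernel is equivalent to $d_{W,1}$, with distortion $O(n^2)$. Uribe Castañeda and Petrache [16] obtain the same order for recent variants. Carrière and Bauer [4] prove that, for several feature maps, no lower Lipschitz bound holds uniformly over all diagrams. Bate and Garcia Pulido [2] construct bi-Lipschitz embeddings of diagrams of bounded cardinality into Hilbert space. Sums of smooth features over the points cannot be bi-Lipschitz, as Amir et al. [1] show for multisets, although they can have a continuous inverse, as Pegoraro's persistence spheres do [13]. We know of no earlier lower Lipschitz bound for the family $(k_\sigma)_{\sigma>0}$.

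In the second group, Vayer and Gribonval [17] study when one fixed kernel norm gives Hölder control of a Wasserstein distance. Sums of $L_1$ norms over scales approximate transport costs well [8, 10], but these are not kernel distances. Closest to our Sec. 4.2 are the inequality of Bołbotowski and Bouchitté [3], which bounds $W_2^2$ by testing against functions with bounded Hessian, and the multi-scale bounds of Wasserstein distances by negative Besov norms due to Zighem [19]. Our tuned distance is also a negative Besov norm, and we use estimates of both kinds. What we add is localization. Because all points have unit mass, the test functions can be confined to sets whose size is governed by the transport cost. This removes all dependence on the domain and leads to the optimal orders in $n$.

## 3. Background

**Persistence diagrams.** A diagram is a finite multiset of points strictly above the diagonal of $\mathbb R^2$. For $1\le p\le\infty$, the distance $d_{W,p}(F,G)$ is the least $\ell_p$ norm of the displacements in a matching of $F$ and $G$. Points may be matched to the diagonal, and each displacement is measured in the maximum norm. The bottleneck distance is $d_B=d_{W,\infty}$.

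For multisets $A,B\subset\mathbb R^2$ of equal finite cardinality, $W_p(A,B)$ denotes the least $\ell_p$ norm of the Euclidean displacements of a bijection $A\to B$.

**The kernel.** Let $P_\sigma$ denote convolution with $(4\pi\sigma)^{-1}e^{-|x|^2/4\sigma}$, let $\bar x$ be the mirror image of $x$ in the diagonal, and let $\Omega$ be the half plane above the diagonal. The kernel $k_\sigma$ has the feature map

$$\Phi_\sigma(F)=P_\sigma\sum_{x\in F}(\delta_x-\delta_{\bar x})\ \in L_2(\Omega),$$

and $d_{k_\sigma}(F,G)=\|\Phi_\sigma(F)-\Phi_\sigma(G)\|_{L_2(\Omega)}$. We will use two elementary estimates for Lipschitz functions $g$:

$$\|P_{s^2}g-g\|_\infty\le 2s\operatorname{Lip}(g),\qquad \operatorname{Lip}(\nabla P_{s^2}g)\le \frac Cs\operatorname{Lip}(g). \tag{2}$$

Throughout, $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Their values may change from line to line.

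**Reflection.** The diagonal can be removed from the problem.

**Lemma 1.** *Let $A=F\cup\bar G$, $B=G\cup\bar F$ and $\mu=\sum_{a\in A}\delta_a-\sum_{b\in B}\delta_b$. Then $\|P_\sigma\mu\|_{L_2(\mathbb R^2)}=\sqrt2\,d_{k_\sigma}(F,G)$, and*

$$d_{W,p}(F,G)\le W_p(A,B),\qquad W_1(A,B)\le 2\sqrt2\,d_{W,1}(F,G).$$

*Proof.* The function $P_\sigma\mu$ is the odd extension of $\Phi_\sigma(F)-\Phi_\sigma(G)$, which gives the identity.

Given a bijection $A\to B$, keep its pairs in $F\times G$. The remaining points of $F$ and $G$ belong to distinct pairs, each of which crosses the diagonal. Matching these points to the diagonal therefore costs no more.

Conversely, given a matching of diagrams, replace each pair $(x,y)\in F\times G$ by $(x,y)$ and $(\bar y,\bar x)$, and pair every other point with its mirror image. ∎

## 4. The scale-tuned distance

**Definition 1.** The *scale-tuned distance* of two diagrams, and the corresponding norm of a signed measure on the plane, are

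$$d_*(F,G)=\sup_{\sigma>0}\sigma\,d_{k_\sigma}(F,G),\qquad \|\mu\|_*=\sup_{\sigma>0}\sigma\,\|P_\sigma\mu\|_2 .$$

Let $\Gamma_p(n)$ be the supremum of $d_{W,p}(F,G)/d_*(F,G)$ over distinct diagrams with at most $n$ points each.

By (1) and the injectivity of $\Phi_\sigma$, the function $d_*$ is a metric with $d_*\le C\,d_{W,1}$.

**Theorem 2.** *For $n\ge2$, up to factors depending only on $p$,*

$$\Gamma_p(n)\asymp\begin{cases} n^{1/(2p)} & \text{if } 1\le p<2,\\ (n\log n)^{1/4} & \text{if } p=2,\\ n^{1/4} & \text{if } 2<p\le\infty.\end{cases}$$

The proof has three parts:

1. the upper bound for $p=1$ (Sec. 4.1),
2. inequalities that reduce $p>1$ to $p=1$ (Sec. 4.2), and
3. one construction that gives all the lower bounds (Sec. 5.2).

By Lemma 1, we may prove the upper bounds in the plane. For the rest of this section, $A\ne B$ are multisets of equal finite cardinality, and

$$\mu=\sum_{a\in A}\delta_a-\sum_{b\in B}\delta_b,\qquad W=W_1(A,B),\qquad D=\|\mu\|_*.$$

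### 4.1 The 1-Wasserstein distance

**Theorem 3.** *If $|A|=|B|\le n$, then $W\le C\sqrt n\,D$.*

By Kantorovich–Rubinstein duality [18], $W=\int\varphi\,d\mu$ for some 1-Lipschitz function $\varphi$. This function may have comparable amounts of detail at many scales, whereas $D$ controls one scale at a time. However, on a cluster of total mass zero we may add any constant to $\varphi$. We use this freedom to make the detail decay geometrically with the scale. The clusters come from the island decomposition that goes back to Gács; see [6].

*Proof.* Let $\kappa\ge8$ be an absolute constant, fixed below, and set

$$s_0=\frac W{32n},\qquad s_j=\kappa j^2s_{j-1}\quad(j\ge1).$$

Subdivide each segment of an optimal bijection into as few steps of length at most $s_0$ as possible. The set $X$ of all resulting vertices contains the points of $A$ and $B$, and $|X|\le 2n+W/s_0=34n$.

*Step 1: islands.* Put $X_1=X$. An *island of level $j$* is a nonempty subset of $X_j$ of diameter at most $s_j$ whose distance from the rest of $X_j$ exceeds $s_{j+1}/8$. Distinct islands of level $j$ are disjoint, since $s_j\le s_{j+1}/8$. Remove all of them to obtain $X_{j+1}$.

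We claim that every $x\in X_j$ has at least $2^{j-1}$ points of $X$ within distance $s_j/4$. This is clear for $j=1$. If $x\in X_{j+1}$, then the points of $X_j$ within $s_j/2$ of $x$ do not form an island. Hence some $y\in X_j$ satisfies

$$s_j/2<|x-y|\le s_j/2+s_{j+1}/8 .$$

The closed discs of radius $s_j/4$ about $x$ and $y$ are disjoint and lie within $s_{j+1}/4$ of $x$. The claim follows by induction.

Consequently $X_J=\emptyset$ for some $J$, and the islands partition $X$. Two points of $X_j$ in different islands, of any levels, are more than $s_{j+1}/8$ apart. For $j=1$, this shows that the vertices of each subdivided segment lie in one island. Thus every island has $\mu$-mass zero.

Let $U_j$ be the open $s_{j+1}/8$-neighborhood of $X_j$. By the claim, the discs of radius $s_{j+1}/2$ about the points of $X$ cover $U_j$ at least $2^{j-1}$ times. Therefore

$$\operatorname{area}(U_j)\le C\,n\,2^{-j}s_{j+1}^2. \tag{3}$$

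*Step 2: a smoother potential.* Let $\Lambda_j=1+\frac12\sum_{i\ge j}i^{-2}<2$. By downward induction on $j$, we define a function $\tau$ on $X_j$, with $\tau-\varphi$ constant on each island, and a function $u_j$ on $\mathbb R^2$, such that

* (a) $\operatorname{Lip}(u_j)\le\Lambda_j$;
* (b) $|u_j-\tau|\le 8s_{j-1}$ on $X_j$;
* (c) $u_j=\sum_{j\le i<J}P_{s_{i-1}^2}g_i$, where $g_i$ is 4-Lipschitz, vanishes outside $U_i$, and satisfies $|g_i|\le s_{i+1}$.

Start with $u_J=0$, and suppose that $u_{j+1}$ has been constructed. On each island of level $j$, choose the constant so that $\tau=u_{j+1}$ at one point. Then $|\tau-u_{j+1}|\le3s_j$ on that island. Together with (b), this gives $|\tau-u_{j+1}|\le 8s_j$ on all of $X_j$.

Consider the function equal to $\tau$ on $X_j$ and to $u_{j+1}$ outside $U_j$. It is 1-Lipschitz on each island and $\Lambda_{j+1}$-Lipschitz outside $U_j$. Any other two points of its domain are at least $s_{j+1}/8$ apart. Its Lipschitz constant is thus at most $\Lambda_{j+1}+128s_j/s_{j+1}$. Extend it to a function $v$ on $\mathbb R^2$ with the same constant, and put

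$$g_j=v-u_{j+1},\qquad u_j=u_{j+1}+P_{s_{j-1}^2}g_j=P_{s_{j-1}^2}v+\big(u_{j+1}-P_{s_{j-1}^2}u_{j+1}\big).$$

By (c) and (2), we have $\operatorname{Lip}(\nabla u_{j+1})\le C/s_j$. Applying the first estimate of (2) to $\nabla u_{j+1}$ gives

$$\operatorname{Lip}(u_j)\le\Lambda_{j+1}+128\frac{s_j}{s_{j+1}}+C\frac{s_{j-1}}{s_j}\le\Lambda_{j+1}+\frac C{\kappa j^2},$$

with $C$ independent of $\kappa$. Fix $\kappa\ge 2C$. Then (a) holds, and also $\operatorname{Lip}(v)\le2$, so $g_j$ is 4-Lipschitz. It follows that $|g_j|\le8s_j+s_{j+1}/2\le s_{j+1}$, which gives (c). On $X_j$ we have $u_j-\tau=P_{s_{j-1}^2}g_j-g_j$, so (2) gives (b).

*Step 3: testing.* Since islands have mass zero,

$$W=\int\tau\,d\mu\le\int u_1\,d\mu+16ns_0=\sum_j\big\langle P_{s_{j-1}^2}\mu,\,g_j\big\rangle+\frac W2 .$$

By (c) and (3), $\|g_j\|_2\le C\sqrt n\,2^{-j/2}s_{j+1}^2$. Also $s_{j+1}\le Cj^4s_{j-1}$. The Cauchy–Schwarz inequality now yields

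$$W\le C\sqrt n\,\sum_{j\ge1}j^8\,2^{-j/2}\;s_{j-1}^2\big\|P_{s_{j-1}^2}\mu\big\|_2\le C\sqrt n\,D. \tag{4}$$

∎

### 4.2 Higher Wasserstein distances

Since $W_p\le W_1$, Theorem 3 already gives $\Gamma_p(n)\le C\sqrt n$. The following inequalities, which hold for any number of points, give the true order.

**Theorem 4.** *With $W_p=W_p(A,B)$,*

$$\begin{aligned} W_p^p&\le C_p\,W D^{p-1} &&\text{if }1<p<2,\\ W_2^2&\le C\,WD\sqrt{\log(2+W/D)},\\ W_p^2&\le C_p\,WD &&\text{if }2<p\le\infty.\end{aligned}$$

Inserting $W\le C\sqrt n\,D$ and using Lemma 1 gives all the upper bounds in Theorem 2. Lemma 1 also shows that the same inequalities hold for $d_{W,p}$, $d_{W,1}$ and $d_*$.

Call a nondecreasing function $c$ on $[0,\infty)$ a *cost* if $c(0)=0$ and $c(\ell)\ge\ell$. Let

$$V=\min_\gamma\sum_{a\in A}c(|a-\gamma(a)|),$$

where $\gamma$ ranges over the bijections $A\to B$. We will choose superlinear costs for which $V\le CW$ still holds. The key step is to localize the dual potentials. In what follows, repeated points count as distinct elements of $A$ or $B$.

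**Lemma 5.** *There are functions $\varphi\colon A\to[0,V]$ and $\psi\colon B\to[0,V]$, and a bounded open set $U$ with $\operatorname{area}(U)\le CV^2$, such that for all $a\in A$ and $b\in B$,*

$$\varphi(a)-\psi(b)\le c(|a-b|),\qquad \sum_A\varphi-\sum_B\psi=V,\qquad \varphi(a)\le\operatorname{dist}(a,U^c).$$

*Proof.* We use the classical construction of potentials from chains [18]. Let $(a_i,b_i)$ be the pairs of an optimal bijection, and put $c_{ik}=c(|a_i-b_k|)$. The *gain* of a sequence of indices $i_1,\dots,i_m$ is $S_+-S_-$, where

$$S_+=\sum_{t\le m}c_{i_ti_t},\qquad S_-=\sum_{t<m}c_{i_ti_{t+1}}.$$

By optimality of the bijection, deleting a simple cycle from a sequence does not decrease its gain. Hence the largest gain of a sequence ending in $k$ is attained without repeated indices. Call it $\varphi(a_k)$, and put $\psi(b_k)=\varphi(a_k)-c_{kk}$.

Then $c_{kk}\le\varphi(a_k)\le V$, and the two sums differ by $V$. Appending $k$ to a best sequence ending in $i$ gives $\varphi(a_i)-\psi(b_k)\le c_{ik}$.

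Let $m(x,t)$ be the sum of $c_{ii}$ over the pairs contained in the closed disc of radius $t$ about $x$. Define

$$h(x)=\sup_{t>0}\,\big(2m(x,t)-t\big),\qquad U=\{h>0\}.$$

The function $h$ is nonnegative and 1-Lipschitz, so $h\le\operatorname{dist}(\cdot,U^c)$. The set $U$ is open and bounded.

A best sequence for $a_k$, without repetitions, defines a polygonal path $b_{i_1},a_{i_1},b_{i_2},\dots,a_k$. Its length is at most $S_++S_-$, because $c(\ell)\ge\ell$. It therefore lies in the disc of radius $S_++S_-$ about $a_k$, and

$$h(a_k)\ge2S_+-(S_++S_-)=\varphi(a_k).$$

Finally, each $x\in U$ is the center of a disc of some radius $t<2m(x,t)$. By Vitali's covering lemma, there is a disjoint subfamily of these discs whose fivefold dilates cover $U$. Its radii sum to at most $2V$, so $\operatorname{area}(U)\le100\pi V^2$. ∎

Fix a smooth, even probability density $\rho$ supported in the unit disc, and let $\rho_R(x)=R^{-2}\rho(x/R)$. Appendix A shows that

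$$\|\rho_R*\mu\|_2\le CD/R^2, \tag{5}$$

$$\Big|\int(\rho_R-\rho_{R'})*u\,d\mu\Big|\le CD\sqrt{\log(2R'/R)}\;\|\Delta u\|_2 \tag{6}$$

for $0<R\le R'$ and compactly supported $u\in C^{1,1}$.

The next lemma says that it suffices to fit a function between the two potentials up to an error of order $R$.

**Lemma 6.** *Suppose that $c(\ell)\le2\ell$ for $\ell\le R$. Let $u$ be bounded and measurable, with $u\ge\varphi(a)-17R$ within distance $2R$ of each $a\in A$, and $u\le\psi(b)+17R$ within distance $2R$ of each $b\in B$. Then*

$$V\le\int\rho_R*u\,d\mu+CW.$$

*Proof.* Put $\tilde u=\rho_R*u$ and $C_\rho=\max(1,\|\nabla\rho\|_1)$. For $a\in A$ and $b\in B$ at distance $\ell$, let

$$z=\varphi(a)-\psi(b),\qquad e=z-\tilde u(a)+\tilde u(b).$$

It suffices to show $e\le C\ell$ and to sum over a bijection that is optimal for $W_1$.

We always have $e\le34R$, which settles the case $\ell>R/C_\rho$. Otherwise, the discs of radius $R$ about $a$ and $b$ lie within $2R$ of both points. On their union, $u$ oscillates by at most $34R-z$. Since $z\le2\ell$,

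$$e\le z+\frac{C_\rho\ell}R(34R-z)=\Big(1-\frac{C_\rho\ell}R\Big)z+34C_\rho\ell\le C\ell .\qquad∎$$

**Lemma 7.** *Suppose that $c(\ell)\le2\ell$ for $\ell\le4R$, and let $R_j=2^jR$. Then*

$$V\le CW+CDV\sum_{j\ge1}\frac{c(4R_j)}{R_j^2}.$$

*Proof.* With $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, define

$$\varphi_j(x)=\max_{|a-x|\le R_j}\varphi(a)-c(2R_j),\qquad \psi_j(x)=\min_{|b-x|\le R_j}\psi(b).$$

Then $\varphi_j\le\psi_j$ by Lemma 5. Choose $J\ge1$ with $2R_J\ge V$, so that $\varphi_J\le0\le\psi_J$. Set $u_J=0$ and, for $1\le j<J$,

$$u_j=\max(\varphi_j,\ \rho_{R_j}*u_{j+1}),\qquad g_j=u_j-\rho_{R_j}*u_{j+1}.$$

If $|y-x|\le R_j$, then $\varphi_{j+1}(y)\ge\varphi_j(x)-c(4R_j)$ and $\psi_{j+1}(y)\le\psi_j(x)$. Downward induction therefore gives

$$\max(\varphi_j,0)\le u_j\le\psi_j,\qquad 0\le g_j\le c(4R_j).$$

If $g_j(x)>0$, then $\varphi_j(x)>0$. In that case some $a$ within $R_j$ of $x$ has $\operatorname{dist}(a,U^c)\ge\varphi(a)>2R_j$, so $x\in U$. Thus $\|g_j\|_2\le CV\,c(4R_j)$.

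Since $c(4R)\le8R$, Lemma 6 applies to $u_1$. Moreover,

$$\rho_R*u_1=\sum_{1\le j<J}\rho_{R_0}*\dots*\rho_{R_{j-1}}*g_j .$$

The integral of the $j$th term against $\mu$ is at most $\|\rho_{R_{j-1}}*\mu\|_2\|g_j\|_2$, and (5) completes the proof. ∎

*Proof of Theorem 4.*

*Case $1<p<2$.* Take $c(\ell)=\ell+\ell^p(4R)^{1-p}$. Lemma 7 gives $V\le CW+C_pDV/R$. With $R=2C_pD$ we obtain $V\le CW$. Hence $W_p^p\le(4R)^{p-1}V\le C_pWD^{p-1}$.

*Case $p>2$.* Since $W_p$ is nonincreasing in $p$, we may assume $p\le3$. Let $T=\sqrt{WD}$ and

$$c(\ell)=\ell+\frac{\ell^2}{4R}\min\Big(\frac\ell T,\frac T\ell\Big)^{p-2}.$$

The sum in Lemma 7 is again at most $C_p/R$, so $V\le CW$ for a suitable $R=C_pD$. Write the displacements of an optimal bijection as $Tx_i$. Then

$$\sum_i\min(x_i^p,\,x_i^{4-p})\le \frac{4RV}{T^2}\le C_p.$$

As $4-p\ge1$, all $x_i$ are bounded by a constant $C_p$. Hence $\sum_i x_i^p\le C_p$, that is, $W_p\le C_pT$.

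*Case $p=2$.* Take $c(\ell)=\ell+\ell^2/R$ with $R\ge D$, and let $\lambda=4/R$. Define

$$\begin{aligned}\underline u(x)&=\max\Big\{0,\ \max_a\big(\varphi(a)-R-\lambda|x-a|^2\big)\Big\},\\ \overline u(x)&=\min\Big\{V,\ \min_b\big(\psi(b)+\lambda|x-b|^2\big),\ \lambda\operatorname{dist}(x,U^c)^2\Big\}.\end{aligned}$$

For all $a,x,y$ we have $c(|a-y|)\le R+\lambda|x-a|^2+\lambda|x-y|^2$. Applying this with $y\in B$ and with $y\in U^c$, and using Lemma 5, gives $\underline u\le\overline u$. Also, $\underline u+\lambda|x|^2$ is convex and $\overline u-\lambda|x|^2$ is concave.

We insert a $C^{1,1}$ function between the two. This is Ilmanen's lemma [7], and we include the known proof by convex envelopes (cf. [9]). Let $g$ be the largest convex minorant of $\overline u+\lambda|x|^2$. For each $y$, the function

$$x\mapsto\tfrac12\big(g(x+y)+g(x-y)\big)-2\lambda|y|^2$$

is also a convex minorant, and hence is at most $g$. Thus $u=g-\lambda|x|^2$ satisfies

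$$\underline u\le u\le\overline u,\qquad |u(x+y)+u(x-y)-2u(x)|\le2\lambda|y|^2 .$$

It follows that $u\in C^{1,1}$ and $|\Delta u|\le4\lambda$. Outside $U$, the function $u$ attains its minimum $0$. There $\nabla u=0$, and so $\Delta u=0$ almost everywhere. Hence $\|\Delta u\|_2\le CV/R$.

Lemma 6 applies to $u$. Let $R'=\max(R,V)$. Since $0\le u\le V$, the function $\rho_{R'}*u$ is $C$-Lipschitz, and its integral against $\mu$ is at most $CW$. By (6),

$$V\le CW+C\,\frac{DV}R\sqrt{\log(2R'/R)} .$$

A bijection that is optimal for $W_1$ shows that $V\le W+W^2/R$. Since $R\ge D$, this gives $\log(2R'/R)\le C\log(2+W/D)$. Choose $R$ to be a large constant multiple of $D\sqrt{\log(2+W/D)}$. Then $V\le CW$, and $W_2^2\le RV$ gives the claim. ∎

## 5. Evaluation

We first compare $d_*$ with the distance of a single kernel, and then construct diagrams that attain the bounds of Sec. 4.

### 5.1 Comparison to a single kernel

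Take a regular $2n$-gon of radius $\varepsilon$, centered at the origin, in a fixed generic orientation. Let $F$ consist of its $n$ vertices above the diagonal, and let $G$ consist of the mirror images of the other $n$. Then $d_{W,1}(F,G)$ is a positive multiple of $\varepsilon$.

The multisets $A$ and $B$ of Lemma 1 are the polygon and its mirror image. They have the same moments of every order below $2n$, since these moments do not depend on the orientation. For fixed $n$ and $\sigma$, Taylor expansion gives $d_{k_\sigma}(F,G)=O(\varepsilon^{2n})$. The scale in Theorem 2 must therefore depend on the pair of diagrams.

A learning algorithm needs one kernel for all pairs. A fixed mixture of scales provides this at a logarithmic price.

**Corollary 1.** *The kernel $\bar k=\sum_{i\in\mathbb Z}\frac{4^i}{1+i^2}\,k_{2^i}$ is additive and 1-Wasserstein stable. For distinct diagrams with at most $n$ points,*

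$$d_{W,1}\le C\sqrt n\,\big(1+|\log(d_{W,1}/n)|\big)\,d_{\bar k}.$$

*Proof.* We have $d_{\bar k}^2=\sum_i(2^id_{k_{2^i}})^2/(1+i^2)\le Cd_*^2$. This gives stability and, on comparing with the empty diagram, convergence of the series. Additivity is inherited from $k_\sigma$.

Since $d_{k_\sigma}$ is nonincreasing in $\sigma$, we also have $\sigma d_{k_\sigma}\le C(1+|\log\sigma|)\,d_{\bar k}$. Insert this into the first inequality of (4), using Lemma 1 and $|\log s_{j-1}|\le|\log s_0|+Cj^2$. ∎

### 5.2 Worst-case diagrams

We force one unit of mass to cross a series of gaps, and hide this from every scale by adding many short pairs that cross no gap. The pairs are sampled at random, as in Maurey's empirical method [14]. The following estimate, proved in Appendix B, controls the sampling error at all scales at once.

**Lemma 8.** *Let $Z_i=\delta_{x_i'}-\delta_{x_i}$, $1\le i\le N$, be independent random measures with $|x_i'-x_i|\le\varepsilon$. Then*

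$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_*\le C\varepsilon\sqrt N .$$

**Theorem 9.** *Let $L,K,m_1,\dots,m_K$ be positive integers, let $w=L/K$, and let $r_1,\dots,r_K\ge1$ be distinct powers of two. Suppose that each $M_k=L/(4m_kr_k)$ is an integer and that $m_kr_k^2\le\sqrt{Lw}$. Then there are multisets $A,B$ with $|A|=|B|\le CL^2$ and $\|\mu\|_*\le C$ such that, for all $1\le p<\infty$,*

$$W_p(A,B)^p\ge\min\Big(w^p,\ \sum_km_kr_k^p\Big).$$

*Proof.*

*Step 1: the support.* For $0\le k\le K$, let *spine $k$* be the segment $\{3kw\}\times[0,L]$. *Block $k$* is the rectangle between spines $k-1$ and $k$. Let $I_k=[(3k-2)w,(3k-1)w]$ be the middle third of its horizontal extent.

Divide block $k$ into $M_k$ *cells* of height $4m_kr_k$. In the cell with base height $y$, place the *layers*

$$I_k\times[\,y+2ir_k,\ y+(2i+1)r_k\,],\qquad 0\le i\le m_k .$$

Extend layer $0$ leftwards to spine $k-1$, and layer $m_k$ rightwards to spine $k$. Let $S$ be the union of all spines and layers.

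Put $H_k=\sum_{l\le k}m_lr_l^p$. Define $f$ on $S$ to be $H_k$ on spine $k$, and $H_{k-1}+ir_k^p$ on each layer $i$ of block $k$. This function is well defined and locally constant. We claim that

$$|f(x)-f(x')|\le|x-x'|^p\qquad\text{if }x,x'\in S\text{ and }|x-x'|<w. \tag{7}$$

At horizontal distance less than $w$ from spine $k$, we have $f=H_k$. So we may assume that $x$ and $x'$ lie in layers $i$ and $i'$ of the same block $k$. If these layers belong to the same cell, they are at least $|i-i'|r_k$ apart. Otherwise they are at least $m_kr_k\ge|i-i'|r_k$ apart. Since $|i-i'|\le|i-i'|^p$, this proves (7).

*Step 2: random segments.* Let $a=(0,0)$ and $b=(3L,0)$. Choose $Y\in[0,L)$ and $\xi_k\in I_k$ uniformly and independently. Let $y_k$ be the base height of the cell of block $k$ at height $Y$, and write $z_{k,t}=(\xi_k,\,y_k+tr_k)$.

Form a path from $a$ to $b$ as follows. For $k=1,\dots,K$, move along spine $k-1$ to height $y_k$, then right to $z_{k,0}$, up to $z_{k,2m_k}$, and right to spine $k$. Finally, descend to $b$.

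Delete from this path the gap crossings $z_{k,2i+1}\to z_{k,2i+2}$, for $0\le i<m_k$. Then, on an independent event of probability $1/2$, add the segments $z_{k,2i}\to z_{k,2i+1}$ and $z_{k,2i+2}\to z_{k,2i+3}$ for all $k$ and $0\le i<m_k$, with multiplicity.

The result is a random family of oriented segments in $S$. Since $\sum_km_kr_k\le L\sum_k r_k^{-1}\le2L$, both their number and their total length are at most $CL$. Cut them into a fixed number $N\le CL^2$ of pieces of length at most $1/L$, listed in order and padded with pieces of length zero.

For each $i\le N$, take an independent copy of this list and keep only its $i$th piece $x_i\to x_i'$. Define

$$A=\{a,x_1',\dots,x_N'\},\qquad B=\{b,x_1,\dots,x_N\}.$$

Each piece lies in $S$, so $f(x_i)=f(x_i')$ and $\sum_Bf-\sum_Af=H_K$. A bijection $A\to B$ either has a displacement of at least $w$ or, by (7), has $p$th-power cost at least $H_K$. This proves the bound on $W_p$ for every outcome.

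*Step 3: the norm.* By Lemma 8, some outcome has $\|\mu-\mathbb E\mu\|_*\le C\sqrt N/L\le C$. It remains to bound $\|\mathbb E\mu\|_*$.

The increments along the complete path sum to $\delta_b-\delta_a$. Only the deleted and the added segments therefore contribute to the mean:

$$\mathbb E\mu=\frac12\,\mathbb E\sum_k\sum_{0\le i<m_k}\big(-\delta_{z_{k,2i}}+3\delta_{z_{k,2i+1}}-3\delta_{z_{k,2i+2}}+\delta_{z_{k,2i+3}}\big)=\sum_k\nu_k .$$

Dropping the index $k$, each term is a product measure

$$\nu=\omega\otimes\frac1{2M}\big((\delta_r-\delta_0)^{*3}*\beta\big).$$

Here $\omega$ is the uniform probability measure on an interval of length $w$, and $\beta$ is a sum of $Mm$ unit masses at $r$-separated points of the line.

Let $\theta_\sigma$ be the one-dimensional heat kernel, and let $s=\sqrt\sigma$. Then

$$\|\theta_\sigma*\omega\|_2\le w^{-1/2},\qquad \|\theta_{\sigma/2}*\beta\|_2^2\le\frac{CMm}{\min(r,s)},\qquad \|\theta_{\sigma/2}*(\delta_r-\delta_0)^{*3}\|_1\le C\min\Big(1,\frac rs\Big)^3 .$$

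The middle estimate follows from $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. Young's inequality and $M=L/(4mr)$ now give

$$\sigma\|P_\sigma\nu_k\|_2\le C\,\frac{m_kr_k^2}{\sqrt{Lw}}\,\min\Big\{\Big(\frac s{r_k}\Big)^{3/2},\ \frac{r_k}s\Big\}.$$

The fraction is at most $1$, and the $r_k$ are distinct powers of two. The sum over $k$ is thus bounded uniformly in $\sigma$. ∎

*Proof of the lower bounds in Theorem 2.* Let $L=4^h$ with $h\ge8$. Apply Theorem 9 with the following parameters.

| Range | $K$ | $r_k$ | $m_k$ | $M_k$ | Lower bound on $W_p$ |
|---|---|---|---|---|---|
| $1\le p<2$ | $1$ | $1$ | $L/4$ | $1$ | $(L/4)^{1/p}$ |
| $p=2$ | largest power of $4$ not above $h/2$ | $2^k$ | $L/(4^k\sqrt K)$ | $2^k\sqrt K/4$ | $L^{1/2}K^{1/4}$ |
| $2<p\le\infty$ | $1$ | $\sqrt L$ | $1$ | $\sqrt L/4$ | $L^{1/2}$ |

In the second row, $K\ge4$ and $L\ge16^K$. Hence $m_k$ and $M_k$ are integers, and $\sum_km_kr_k^2=L\sqrt K\le w^2$. In the third row, the multisets do not depend on $p$, so we may let $p\to\infty$.

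Translate $A$ and $B$ far above the diagonal to obtain diagrams $F$ and $G$. An optimal matching then avoids the diagonal, so $d_{W,p}(F,G)\ge W_p(A,B)/\sqrt2$. Lemma 1 and the triangle inequality give $d_*(F,G)\le\sqrt2\,\|\mu\|_*\le C$.

For large $n$, choose $h$ maximal with $CL^2\le n$. Then $L\asymp\sqrt n$, and $K\asymp\log n$ in the second row, which gives the stated orders. For the remaining values of $n$, use $\Gamma_p(n)\ge\Gamma_p(1)>0$. ∎

Both $d_*$ and $d_{W,p}$ scale linearly under dilations about a point of the diagonal. Theorem 2 therefore remains sharp for diagrams confined to $[0,1]^2$.

## 6. Conclusion

Although no single scale of the persistence scale-space kernel bounds the Wasserstein distance linearly, the family of all scales does, and we have determined the loss for every $p$. The exponent of $n$ falls from $1/2$ to $1/4$ as $p$ grows from $1$ to $2$, and then stays constant. A logarithm appears only at the transition.

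These are worst-case results, and the constants in our proofs are large. We have not studied their effect on classification accuracy. It also remains open how small the logarithmic factor in Corollary 1 can be made by a better mixture of scales.

## Appendix

### A. Fourier estimates

We prove (5) and (6). For $k\in\mathbb Z$, let $E_k=\{2^{k-1}<|\xi|\le2^k\}$. The operator $P_\sigma$ has the Fourier multiplier $e^{-\sigma|\xi|^2}$. Plancherel's theorem with $\sigma=4^{-k}$ gives

$$\int_{E_k}|\hat\mu|^2\le C\,16^kD^2 .$$

Since $|\hat\rho(R\xi)|\le C\min(1,(R|\xi|)^{-3})$, summing over $k$ proves (5).

For (6), the multiplier $q(\xi)=\hat\rho(R\xi)-\hat\rho(R'\xi)$ satisfies

$$|q(\xi)|\le C\min\big(1,\ R'|\xi|,\ (R|\xi|)^{-1}\big).$$

By Plancherel's theorem and the Cauchy–Schwarz inequality, the square of the left side of (6) is at most

$$C\|\Delta u\|_2^2\int\frac{|q|^2|\hat\mu|^2}{|\xi|^4}\le CD^2\|\Delta u\|_2^2\sum_k\sup_{E_k}|q|^2\le CD^2\|\Delta u\|_2^2\log\frac{2R'}R .$$

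### B. Sampling at all scales

We prove Lemma 8 by a chaining argument of the kind used for U-processes [11]. By symmetrization, it suffices to show that

$$\mathbb E\Big\|\sum_i\eta_iZ_i\Big\|_*^2\le CN\varepsilon^2$$

for fixed $Z_i$ and independent uniform signs $\eta_i$.

Let $v_i=x_i'-x_i$ and $a_{ik}(\sigma)=\sigma^2\langle P_\sigma Z_i,P_\sigma Z_k\rangle$. Write each $P_\sigma Z_i$ as the integral of a directional derivative of the Gaussian along the segment from $x_i$ to $x_i'$. With $z=x_i+tv_i-x_k-t'v_k$, this gives

$$a_{ik}(\sigma)=\frac1{32\pi}\int_0^1\!\!\int_0^1e^{-|z|^2/8\sigma}\Big(v_i\cdot v_k-\frac{(v_i\cdot z)(v_k\cdot z)}{4\sigma}\Big)\,dt\,dt' .$$

The functions $e^{-y}$ and $ye^{-y}$ are bounded and of bounded variation on $[0,\infty)$. Hence

$$|a_{ik}|\le C\varepsilon^2,\qquad \int_0^\infty|a_{ik}'(\sigma)|\,d\sigma\le C\varepsilon^2 .$$

Put $Q(\sigma)=\sum_{i\ne k}\eta_i\eta_ka_{ik}(\sigma)$. Then

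$$\Big\|\sum_i\eta_iZ_i\Big\|_*^2\le CN\varepsilon^2+\sup_\sigma|Q(\sigma)|.$$

Define $\zeta(\sigma)=\sum_{i\ne k}\int_0^\sigma|a_{ik}'|$, and let $T=\zeta(\infty)\le CN^2\varepsilon^2$. For every choice of signs, $Q$ is a 1-Lipschitz function of $\zeta$, so we may regard it as a continuous function on $[0,T]$. By orthogonality,

$$\mathbb E|Q(\sigma)-Q(\sigma')|^2=2\sum_{i\ne k}|a_{ik}(\sigma)-a_{ik}(\sigma')|^2\le C\varepsilon^2|\zeta(\sigma)-\zeta(\sigma')| .$$

Bonami's inequality [12, Chapter 9] states that $\mathbb EY^4\le81(\mathbb EY^2)^2$ for every polynomial $Y$ of degree at most two in independent uniform signs. Split $[0,T]$ into $2^j$ equal intervals. The largest absolute increment of $Q$ across one of them then has expectation at most

$$C\,2^{j/4}\cdot\varepsilon\sqrt{T2^{-j}} .$$

Summing over $j\ge0$ bounds the expected oscillation of $Q$ by $C\varepsilon\sqrt T\le CN\varepsilon^2$. At any one scale, orthogonality also gives $\mathbb E|Q(\sigma)|\le CN\varepsilon^2$. Hence $\mathbb E\sup_\sigma|Q(\sigma)|\le CN\varepsilon^2$, as required. ∎
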